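# Destabilization of selfadjoint control systems by POD reduced-order Riccati feedback: the critical state weight for a single input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trélat, Wang and Xu proved that a Riccati feedback computed on a POD reduced model stabilizes a selfadjoint control system with finitely many simple, controllable unstable modes. Their theorem requires many snapshots of a trajectory exciting these modes, and a small state weight $\varepsilon$. We study how far the last condition can be relaxed under their assumptions. Let $\gamma$ be the decay rate of the stable part and $B$ the bounded control operator. For a single input, every weight with $\varepsilon\|B\|^2<(9+6\sqrt3)\gamma^2$ is stabilizing, for all POD ranks at least equal to the number of unstable modes. One-dimensional heat equations show that $9+6\sqrt3$ cannot be increased. For arbitrary control spaces, the best constant lies between $16$ and $17.6$. We also consider any unstable heat equation with simple nonzero eigenvalues, controlled on an open set whose complement has positive measure. For Baire-generic snapshot data, there are infinitely many POD ranks at which all large weights fail to stabilize, once the number of snapshots is large.

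**Keywords:** Feedback stabilization, Proper Orthogonal Decomposition (POD), Riccati theory, spillover, sharp constant.

**AMS subject classifications:** 93D15, 93B11, 35K05, 49N10.

## 1 Introduction and main results

A common way of stabilizing a parabolic equation is to solve a Riccati equation for a Galerkin approximation, and to apply the resulting gain to the full system. For a fixed cost, this is justified when the Galerkin spaces exhaust the state space (see [2, 10], and [11] for recent developments). Proper Orthogonal Decomposition (POD) is used in another regime, where the space has small dimension and is determined by data.

Trélat, Wang and Xu [13] justified the procedure in that regime. If a selfadjoint system has $\ell$ simple, controllable unstable modes, any POD rank $m\geq\ell$ yields a stabilizing feedback, provided there are enough snapshots and the state weight satisfies $\varepsilon\leq\varepsilon_0$. Their $\varepsilon_0$ comes from a limiting argument. It is not quantified, and it may depend on the rank, on the trajectory and on the unstable part. As $\varepsilon\to0$, the feedback ceases to use the POD modes beyond the first $\ell$. The size of $\varepsilon_0$ therefore decides whether those modes can be exploited.

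It is well known that reduced-order designs can destabilize a plant [3], and that regulators with cheap control can be sensitive to model errors [12]. A recent discrete-time example, based on a balanced truncation that retains all unstable modes, is given in [8, Appendix G.1]. In [15], an unknown stable part is treated as a perturbation, under a small-gain assumption. In the setting of [13], the model error has a special form: it is the Galerkin error of a selfadjoint operator on a space generated by one of its trajectories. To our knowledge, neither the need for a small weight nor a sharp bound on it was known in this setting. We prove that a restriction is needed, and we find the best universal one for a single input.

Sections 1.1 and 1.2 fix the framework. The results are stated in Section 1.3 and their proofs are outlined in Section 1.4. Section 2 describes the POD spaces for a large number of snapshots. The theorems are proved in Section 3, and open questions are listed in Section 4. The Riccati estimate that produces the constants is established in Appendix A.

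### 1.1 General setting and assumptions

Let $H,U$ be real Hilbert spaces, complexified when resolvents are used. Let $A$ be selfadjoint on $H$ and let $B\in L(U,H)$. We consider
$$\dot y=Ay+Bu$$
under the assumptions of [13], written in the following equivalent form.

- **(H1)** $H=E_\ell\oplus F_\ell$ orthogonally, where $E_\ell\subset D(A)$ is invariant under $A$ and has finite dimension $\ell\geq1$.
- **(H2)** There is $\gamma>0$ such that $\langle Ay,y\rangle\leq-\gamma\|y\|^2$ on $F_\ell\cap D(A)$.
- **(H3)** On $E_\ell$, $A$ has eigenvalues $\lambda_1>\dots>\lambda_\ell>0$, with orthonormal eigenvectors $\phi_1,\dots,\phi_\ell$.
- **(H4)** $B^*\phi_j\neq0$ for $j\leq\ell$ (Kalman condition).

We write $\Pi_V$ for the orthogonal projection onto $V$, and we set
$$P_\ell=\Pi_{E_\ell},\qquad Q=I-P_\ell,\qquad \beta=\|QB\|\leq\|B\|.$$
The space $D(A)$ carries the graph norm. A datum $y_0\in D(A)$ is *admissible* if $\langle y_0,\phi_j\rangle\neq0$ for all $j\leq\ell$.

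### 1.2 Proper Orthogonal Decomposition (POD)

Fix $T>0$. The snapshots are $y_k=e^{kTA}y_0$. Define $Y_n:\mathbb R^n\to H$ by $Y_nx=\sum_{k=1}^nx_ky_k$, and let $d_n$ be its rank. For $m\leq d_n$, a POD space $\overline D_{n,m}\subset D(A)$ is the span of $m$ leading left singular vectors of $Y_n$. If there are several such spaces, any choice is allowed.

### 1.3 Main results

**The reduced-order feedback.** For a finite-dimensional space $V\subset D(A)$, let $A_V=\Pi_VA|_V$ and $B_V=\Pi_VB$. We use the following standard facts [7]. Suppose that $(A_V,B_V)$ is stabilizable and that the symmetric matrix $A_V$ is invertible. For every $\varepsilon\geq0$, the equation
$$A_VP+PA_V-PB_VB_V^*P+\varepsilon I=0\tag{1}$$
has a unique symmetric solution for which $A_V-B_VB_V^*P$ is Hurwitz. It is the maximal solution. Moreover, $\langle Px_0,x_0\rangle$ is the minimum of $\int_0^\infty(\varepsilon\|x\|^2+\|u\|^2)\,dt$ over the square integrable pairs with $\dot x=A_Vx+B_Vu$ and $x(0)=x_0$.

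We set $K=B^*P$. The feedback $u=-K\Pi_Vy$ gives the closed-loop operator
$$\mathcal A(V,\varepsilon)=A-BK\Pi_V.$$
It is well defined if $V\supset E_\ell$. We will see in Section 3.2 that it is also well defined for $V=\overline D_{n,m}$ when $y_0$ is admissible, $m\geq\ell$ and $n$ is large. It is then the closed loop studied in [13].

**A universal range of weights.**

**Theorem 1.** *Assume (H1)–(H4), and let $y_0$ be admissible. Set*
$$c=9+6\sqrt3\approx19.39\quad\text{if }\dim U=1,\qquad c=16\quad\text{otherwise}.$$
*Let $\varepsilon_0>0$ satisfy*
$$\boxed{\varepsilon_0\,\beta^2<c\,\gamma^2.}\tag{2}$$
*There exists $n_0$ such that $\mathcal A(\overline D_{n,m},\varepsilon)$ generates an exponentially stable semigroup for all $n\geq n_0$, all $\ell\leq m\leq d_n$ and all $\varepsilon\in[0,\varepsilon_0]$.*

**Optimality.**

**Theorem 2.** *Suppose that either $U=\mathbb R$ and $\kappa>9+6\sqrt3$, or $U=\mathbb R^2$ and $\kappa\geq17.6$. There exist $\delta\in(0,1)$ and $B\in L(U,L^2(0,\pi))$, whose range consists of trigonometric polynomials, with the following properties.*

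- *The Dirichlet operator $A=\frac13(\partial_x^2+1)+\delta$ and $B$ satisfy (H1)–(H4), with $\ell=1$ and $\gamma=1-\delta$.*
- *Let $\varepsilon=\kappa\gamma^2/\|B\|^2$. For every $T>0$ and every $m\geq2$, there is a nonempty open set of admissible data for which $\mathcal A(\overline D_{n,m},\varepsilon)$ has a positive eigenvalue for all large $n$.*

Thus $9+6\sqrt3$ is the best constant in (2) for a single input, even with $\|B\|$ in place of $\beta$. With two inputs, the best constant is strictly smaller.

**Heat equations with internal control.** The actuators in Theorem 2 are chosen for the purpose. The next result concerns the main example of [13], with a prescribed potential and control region.

**Theorem 3.** *Let $\Omega$ be a bounded connected $C^2$ domain and let $a\in L^\infty(\Omega,\mathbb R)$. Assume that the Dirichlet operator $A=\triangle+a$ has simple nonzero eigenvalues, of which $\ell\geq1$ are positive. Let $H=U=L^2(\Omega)$ and $B=\chi_\omega$, where $\omega\subset\Omega$ is open, nonempty, and $|\Omega\setminus\omega|>0$. Fix $T>0$.*

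*For every $m>\ell$ there is a nonempty open set $\mathcal O_m\subset D(A)$ of admissible data with the following property. For each $y_0\in\mathcal O_m$, there exist $\varepsilon_1,n_1$ such that $\mathcal A(\overline D_{n,m},\varepsilon)$ has a positive eigenvalue for all $\varepsilon\geq\varepsilon_1$ and $n\geq n_1$. The data belonging to infinitely many $\mathcal O_m$ form a dense $G_\delta$ subset of $D(A)$.*

**Remark 1.** Condition (2) does not involve $m$, $T$, $y_0$, the unstable eigenvalues, or the cost of controlling them. The integer $n_0$ may depend on the system, on $T$, on $y_0$ and on $\varepsilon_0$, but it does not depend on $m$.

**Remark 2.** The conditions $m>\ell$ and $|\Omega\setminus\omega|>0$ in Theorem 3 are both necessary. For $m=\ell$, the proof of Theorem 1 works for every $\varepsilon_0$. Adding one POD mode can therefore destroy stability. If $B=I$, then $P=A_V+(A_V^2+\varepsilon)^{1/2}$. The operator $\mathcal A(V,\varepsilon)$ is then selfadjoint and nonincreasing in $\varepsilon$, so stability for $\varepsilon=0$ implies stability for all weights.

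### 1.4 Strategy of the proof

For $\operatorname{Re}s\geq0$, set
$$A_c=A_V-B_VK,\qquad X(s)=(s-A_c)^{-1}B_V,\qquad S(s)=I-KX(s).$$
For $\xi\in\mathbb R$ and $v\in U$, we have
$$(s-A_V)X(s)=B_VS(s),\qquad \|S(i\xi)v\|^2+\varepsilon\|X(i\xi)v\|^2=\|v\|^2.\tag{3}$$
The second identity is Kalman's return difference identity [6]. It follows from the first by pairing with $PX(i\xi)v$, taking real parts and using (1).

Suppose first that $V=E_\ell\oplus G$ with $G\subset F_\ell$. Let $L=-A|_{F_\ell}$ and $L_G=\Pi_GL|_G$. Define the Galerkin error and the associated loop gain by
$$\mathcal E(s)=(s+L)^{-1}Q-(s+L_G)^{-1}\Pi_G,\qquad \Lambda(s)=K\Pi_V\mathcal E(s)BS(s).$$
Appendix A shows that, under (2),
$$\sup_{\operatorname{Re}s\geq0}\|\Lambda(s)\|\leq\frac\beta\gamma\sqrt{\frac\varepsilon c}<1$$
for every $G$, however poorly it approximates $F_\ell$. The unstable modes disappear from this estimate because $K|_G$ can be expressed through $S$, which is controlled by (3). A small-gain argument then gives stability. A POD space contains the unstable space of a small selfadjoint perturbation of $A$, and Theorem 1 follows.

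For Theorems 2 and 3, we first find a destabilizing space spanned by eigenvectors and one further vector $\psi$. We then approximate it by POD spaces. In the extremal example, $\psi$ is close in $H$ to the slowest stable eigenvector, but a small high-frequency component raises its Rayleigh quotient for $L$ to about $(3+\sqrt3)\gamma$. For internal control, $\psi$ lies in the stable space but behaves on $\omega$ like an unstable eigenfunction.

## 2 Some results on POD

For finite-dimensional subspaces of $D(A)$, we write $V_n\to V$ if
$$\|\Pi_{V_n}-\Pi_V\|+\|A(\Pi_{V_n}-\Pi_V)\|\to0.$$

### 2.1 Limit of the POD spaces

The operator $W=\sum_{k\geq1}Qy_k\otimes Qy_k$ is nonnegative and of trace class. Let $\tau_1\geq\tau_2\geq\cdots\geq0$ be its eigenvalues. An admissible datum is called *$m$-regular* if $m=\ell$, or if $m>\ell$ and $\tau_{m-\ell}>\tau_{m-\ell+1}$. In that case, $V_m(y_0)$ denotes the sum of $E_\ell$ and the span of the first $m-\ell$ eigenvectors of $W$.

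The case $m=\ell$ of the following convergence statement is contained in [13, Lemma 4].

**Lemma 1.** *If $y_0$ is $m$-regular, then $d_n\geq m$ for large $n$ and $\overline D_{n,m}\to V_m(y_0)$. The $m$-regular data form an open set on which $V_m$ is continuous.*

*Proof.* By the spectral theorem,
$$\|Qy_k\|+\|A^2Qy_k\|\leq Ce^{-\gamma kT}\|y_0\|\qquad(k\geq1).\tag{4}$$
Set $z_j=e^{\lambda_jT}$. The last $\ell$ columns of $P_\ell Y_n$ form the product of $\operatorname{diag}(\langle y_0,\phi_j\rangle z_j^n)$ with a fixed invertible Vandermonde matrix. Hence the $\ell$ nonzero singular values of $P_\ell Y_n$ tend to infinity.

Let $R_n$ be the orthogonal projection of $\mathbb R^n$ onto the row space of $P_\ell Y_n$. A unit vector in that space has entries $x_k=\sum_{j\leq\ell}\alpha_jz_j^{k-n}$. Its last $\ell$ entries show that the $\alpha_j$ are bounded independently of $n$. Thus $|x_k|\leq Cz_\ell^{k-n}$, and (4) gives $\|QY_nR_n\|\to0$.

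The operator $\widetilde Y_n=Y_n-QY_nR_n$ satisfies
$$\widetilde Y_n\widetilde Y_n^*=P_\ell Y_nY_n^*P_\ell\ \oplus\ QY_n(I-R_n)Y_n^*Q,$$
and the second block tends to $W$ in norm. The gap between the $m$-th and $(m+1)$-th singular values of $\widetilde Y_n$ is therefore bounded below, and the projection onto its $m$ leading left singular vectors tends to $\Pi_{V_m(y_0)}$. By Wedin's theorem [14], a perturbation that is small relative to the gap changes this projection by at most a constant times its norm divided by the gap. Hence $d_n\geq m$ for large $n$, and $\Pi_{\overline D_{n,m}}\to\Pi_{V_m(y_0)}$ in norm.

The first $m$ left singular vectors of $Y_n$ have the form $Y_nx/\sigma$, with $\|x\|=1$ and $\sigma$ bounded below. By (4), $A^2\Pi_{\overline D_{n,m}}$ is uniformly bounded. Likewise $A^2W$, and hence $A^2\Pi_{V_m(y_0)}$, is bounded. The inequality $\|AR\|^2\leq\|R\|\|A^2R\|$, applied to the difference of the projections, gives the claimed convergence.

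Finally, $W$ and $A^2W$ depend continuously on $y_0$ by (4). Together with the same inequality, this proves the last assertion. ∎

### 2.2 Prescribing one POD mode

**Lemma 2.** *Assume that $H$ has an orthonormal basis $(\phi_j)$ of eigenvectors of $A$ with distinct eigenvalues $\lambda_j$. Let $J\supset\{1,\dots,\ell\}$ have $m-1$ elements, and let $\psi$ be a unit vector that is a finite combination of the $\phi_i$, $i\notin J$. Let $\bar y=\sum_{j\in J}a_j\phi_j$ with all $a_j\neq0$. There exists $w\in D(A)$ such that $\bar y+\eta w$ is $m$-regular for small $\eta>0$, and*
$$V_m(\bar y+\eta w)\to\operatorname{Span}\big(\{\phi_j\}_{j\in J},\psi\big)\qquad\text{as }\eta\to0.$$

*Proof.* Write $\psi=\sum_{i\in\mathcal I}\psi_i\phi_i$ with all $\psi_i\neq0$. Put $J'=J\setminus\{1,\dots,\ell\}$ and $z_i=e^{\lambda_iT}$. The matrix
$$\Gamma=\Big(\frac{z_iz_k}{1-z_iz_k}\Big)_{i,k\in J'\cup\mathcal I}$$
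is the Gram matrix of linearly independent geometric sequences, so it is positive definite. We eliminate the indices in $J'$ one at a time, using
$$\frac1{1-xy}-\frac{1-z^2}{(1-xz)(1-yz)}=\frac{(x-z)(y-z)}{(1-xz)(1-yz)(1-xy)}.$$
The resulting Schur complement has entries $\Gamma'_{ik}=\theta_i\mathsf C_{ik}\theta_k$, $i,k\in\mathcal I$, where
$$\mathsf C_{ik}=\frac1{1-z_iz_k}>0,\qquad \theta_i=z_i\prod_{j\in J'}\frac{z_i-z_j}{1-z_iz_j}\neq0.$$

We now use the classical symmetric scaling of a positive matrix (see [9]). The function $\frac12\langle\mathsf Cx,x\rangle-\sum_i\psi_i^2\log x_i$ attains its minimum on $(0,\infty)^{\mathcal I}$, at a point where $x_i(\mathsf Cx)_i=\psi_i^2$. Set
$$w_i=\frac{x_i}{\theta_i\psi_i},\qquad w=\sum_{i\in\mathcal I}w_i\phi_i,\qquad M=(w_i\Gamma'_{ik}w_k)_{i,k\in\mathcal I}.$$
Then $M\psi=\psi$. After conjugation by $\operatorname{diag}(\operatorname{sign}\psi_i)$, the matrix $M$ has positive entries and this eigenvector is positive. By the Perron–Frobenius theorem, $1$ is the largest eigenvalue of $M$ and is simple.

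For the datum $\bar y+\eta w$, the range of $W$ is spanned by the $\phi_i$, $i\in J'\cup\mathcal I$. On that space, $W=D\Gamma D$ with $D=\operatorname{diag}(a_j,\eta w_i)$. Consequently
$$\eta^2W^{-1}\to0_{J'}\oplus M^{-1}.$$
The lowest $m-\ell$ eigenvalues of the limit are $0,\dots,0,1$. They are separated from the others, and their eigenvectors are $\phi_j$, $j\in J'$, and $\psi$. The lemma follows. ∎

## 3 Proofs of the theorems

### 3.1 Two criteria

**Lemma 3.** *Let $V\supset E_\ell$, and assume that $\|\Lambda(s)\|\leq\rho<1$ for $\operatorname{Re}s\geq0$. Then $s-\mathcal A(V,\varepsilon)$ is invertible on that half-plane. Its inverse is bounded in terms of $\rho$ and upper bounds for $\gamma^{-1}$, $\|B\|$, $\|K\|$ and $\sup_{\operatorname{Re}s\geq0}\|(s-A_c)^{-1}\|$.*

*Proof.* Separating the components in $E_\ell$ and $F_\ell$, we see that $(s-A)y=g$ if and only if
$$y=x+\mathcal E(s)g,\qquad x\in V,\qquad (s-A_V)x=\Pi_Vg.$$
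Apply this with $g=f+Bu$ and $u=-K\Pi_Vy$, and introduce $v=u+Kx$. The equation $(s-\mathcal A)y=f$ becomes equivalent to
$$x=(s-A_c)^{-1}(\Pi_Vf+B_Vv),\qquad u=S(s)v-K(s-A_c)^{-1}\Pi_Vf,$$
$$(I+\Lambda(s))v=-K\Pi_V\mathcal E(s)\big(f-BK(s-A_c)^{-1}\Pi_Vf\big).$$
This system has a unique solution. The bound follows from $\|\mathcal E(s)\|\leq2/\gamma$. ∎

The operator $A$ is invertible. Using the determinant of finite-rank perturbations of the identity, define
$$\mathcal D(V,\varepsilon)=(-1)^\ell\det\big(I-A^{-1}BK\Pi_V\big).$$

**Lemma 4.** *If $\mathcal D(V,\varepsilon)<0$, then $\mathcal A(V,\varepsilon)$ has a positive eigenvalue. For fixed $\varepsilon$, the function $\mathcal D(\cdot,\varepsilon)$ is defined near, and continuous at, every $V\supset E_\ell$.*

*Proof.* The operator $A_0=A-2AP_\ell$ is negative and invertible, and $R=\mathcal A-A_0$ has finite rank. The real function
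$$\chi(s)=\det\big(I-(s-A_0)^{-1}R\big)$$
is continuous on $[0,\infty)$, tends to $1$, and vanishes only at eigenvalues of $\mathcal A$. Since
$$I+A_0^{-1}R=(I-2P_\ell)(I-A^{-1}BK\Pi_V),$$
we have $\chi(0)=\mathcal D$. This proves the first claim.

If $V_n\to V$, the matrices of $A_{V_n}$ and $B_{V_n}B_{V_n}^*$ converge in suitable convergent orthonormal bases. The stabilizing solution of (1) depends continuously on them by the implicit function theorem. ∎

### 3.2 Proof of Theorem 1

Let $V=\overline D_{n,m}$. All constants below are independent of $m$, of $\varepsilon\in[0,\varepsilon_0]$ and of large $n$.

*Step 1: a nearby system whose unstable space lies in $V$.* Let $E'=\overline D_{n,\ell}\subset V$ and $\Pi'=\Pi_{E'}$. Set
$$Z_0=(I-\Pi')A\Pi',\qquad Z=Z_0+Z_0^*,\qquad A'=A-Z.$$
Lemma 1 gives $E'\to E_\ell$ and hence $\|Z\|\to0$. The selfadjoint operator $A'$ leaves $E'$ invariant, and its eigenvalues there tend to $\lambda_1,\dots,\lambda_\ell$.

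Put $\gamma'=\gamma-\|Z\|$. We have $\langle A'y,y\rangle\leq-\gamma'\|y\|^2$ on $F_\ell\cap D(A)$. The same holds on $(E')^\perp\cap D(A)$. Indeed, otherwise the strict opposite inequality would hold on a space of dimension $\ell+1$, and such a space meets $F_\ell$ nontrivially. Thus $(A',B)$ satisfies (H1)–(H4) for large $n$, with $\gamma'\to\gamma$ and $\beta'=\|(I-\Pi')B\|\to\beta$. Primes will refer to this system, reduced on the same space $V$.

*Step 2: uniform bounds.* The spectra of $A'_V$, and hence those of $A_V$, stay at a distance at least $d_0>0$ from $0$. Choose $K_0\in L(H,U)$ such that $P_\ell(A-BK_0)|_{E_\ell}$ is Hurwitz. The matrix $A'_V-B_VK_0\Pi'$ is block triangular on $E'\oplus(V\ominus E')$. Its first diagonal block tends to a Hurwitz matrix, its second is symmetric and at most $-\gamma/2$, and its off-diagonal block is bounded. Its exponential is therefore bounded by $Ce^{-t/C}$. Since $\|Z\|\to0$, the same is true of $A_V-B_VK_0\Pi'$.

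Both reduced pairs are thus stabilizable, and the feedbacks are well defined for every weight. The variational characterization gives $\|P\|+\|P'\|\leq C$. By (3), $\|X(i\xi)\|\leq\|B\|/d_0$, and so
$$\|(i\xi-A_c)^{-1}\|=\|(I-X(i\xi)K)(i\xi-A_V)^{-1}\|\leq\frac C{\sqrt{\xi^2+d_0^2}}.$$
The maximum principle and Plancherel's theorem yield
$$\sup_{\operatorname{Re}s\geq0}\|(s-A_c)^{-1}\|\leq C,\qquad\int_0^\infty\|e^{tA_c}x\|^2dt\leq C\|x\|^2.\tag{5}$$
The same estimates hold for $A_c'$.

*Step 3: comparison.* Subtracting the two Riccati equations gives, with $Z_V=\Pi_VZ|_V$,
$$A_c^*(P-P')+(P-P')A'_c=-(PZ_V+Z_VP').$$
Hence
$$P-P'=\int_0^\infty e^{tA_c^*}(PZ_V+Z_VP')e^{tA'_c}\,dt,$$
and (5) implies $\|P-P'\|\leq C\|Z\|$. The two closed-loop operators therefore differ by a bounded operator of norm at most $C\|Z\|$.

By (2) and Proposition 1 of Appendix A, $\|\Lambda'(s)\|\leq\rho$ for a fixed $\rho<1$ and all large $n$. Lemma 3 bounds the resolvent of $\mathcal A'(V,\varepsilon)$ uniformly on $\operatorname{Re}s\geq0$. A Neumann series does the same for $\mathcal A(V,\varepsilon)$ when $n$ is large. By the Gearhart–Prüss theorem [5, Theorem V.1.11], a Hilbert space semigroup whose generator has a bounded resolvent on the right half-plane is exponentially stable. Theorem 1 is proved.

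If $m=\ell$, then $V=E'$ and $\Lambda'=0$, so (2) is not needed, as stated in Remark 2. ∎

### 3.3 Proof of Theorem 2

The eigenfunctions are $\phi_j=\sqrt{2/\pi}\sin jx$, with eigenvalues $\delta-\nu_j$, where $\nu_j=(j^2-1)/3$. In particular $\nu_1=0$, $\nu_2=1$ and $\nu_5=8$. Let $L_0=\delta-A$ on $\phi_1^\perp$. This operator does not depend on $\delta$.

*Step 1: a two-dimensional reduced model.* Fix an isometry $B_0:U\to\phi_1^\perp$ and a unit vector $\psi\in\phi_1^\perp\cap D(A)$ with $u_2:=B_0^*\psi\neq0$. Set
$$\mu=\langle L_0\psi,\psi\rangle,\qquad g=B_0^*L_0^{-1}\psi,\qquad h=g-u_2/\mu.$$
Define $q_0>0$ and $\Phi_0$ by
$$\|u_2\|^2q_0^2+2\mu q_0=\kappa,\qquad \Phi_0=I+\frac{q_0}\mu u_2u_2^\top.$$
For a unit vector $\mathbf n\in U$, chosen below, let
$$u_1=\Phi_0\mathbf n,\qquad Bu=\delta^2\langle u,u_1\rangle\phi_1+B_0u.$$
Assumptions (H1)–(H4) hold, and $\varepsilon=\kappa(1-\delta)^2/\|B\|^2\to\kappa$ as $\delta\to0$.

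On $V=\operatorname{Span}(\phi_1,\psi)$ we have $A_V=\operatorname{diag}(\delta,\delta-\mu)$. Write
$$P=\begin{pmatrix}\alpha/\delta^3&\sigma/\delta\\ \sigma/\delta&q\end{pmatrix},\qquad k_1=\alpha u_1+\sigma u_2,\qquad k_2=\delta\sigma u_1+qu_2.$$
Then $K\phi_1=k_1/\delta$ and $K\psi=k_2$, and (1) reads
$$2\alpha+\varepsilon\delta^2=\|k_1\|^2,\qquad(2\delta-\mu)\sigma=\langle k_1,k_2\rangle,\qquad\varepsilon+2(\delta-\mu)q=\|k_2\|^2.$$

At $(\delta,\varepsilon)=(0,\kappa)$, the third equation has the simple root $q=q_0$. The second is then linear in $\sigma$ with a nonzero coefficient, and is equivalent to $\Phi_0k_1=\alpha u_1$, that is, $k_1=\alpha\mathbf n$. The first becomes $2\alpha=\alpha^2$, with the simple root $\alpha=2$. This solution is nondegenerate, so it continues to small $\delta>0$. The corresponding $P$ is positive definite for small $\delta$. It is the stabilizing solution, because $A_c^*P+PA_c=-\varepsilon I-K^*K<0$.

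Let $\mathcal R=I-2\mathbf n\mathbf n^\top$. Computing the determinant on $U$, we obtain
$$\lim_{\delta\to0}\mathcal D(V,\varepsilon)=-\det\big(I-2\mathbf nu_1^\top+q_0u_2g^\top\big)=-\det\big(\mathcal R\Phi_0+q_0u_2h^\top\big),$$
which equals $\det\Phi_0\,\big(1+q_0\langle\Phi_0^{-1}h,\mathcal Ru_2\rangle\big)$.

If $\langle h,u_2\rangle>0$, the vectors $u_2$ and $\Phi_0^{-1}h$ form an acute angle. Take $\mathbf n$ along their bisector. Then $\mathcal Ru_2$ points opposite to $\Phi_0^{-1}h$. Hence $\mathcal D(V,\varepsilon)<0$ for small $\delta$, provided that
$$\langle h,u_2\rangle>0\qquad\text{and}\qquad q_0\|u_2\|\,\|\Phi_0^{-1}h\|>1.\tag{6}$$

*Step 2: one input.* Take $B_0u=u\phi_2$ and, for large $N$,
$$\psi=\sqrt{1-\tau}\,\phi_2+\sqrt\tau\,\phi_N,\qquad\tau=\frac{2+\sqrt3}{\nu_N-1}.$$
Then $\mu=3+\sqrt3$. As $N\to\infty$, we have $u_2\to1$, $h\to1-1/\mu$ and $q_0\to q_\infty=\sqrt{\mu^2+\kappa}-\mu$. Since
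$$\kappa>9+6\sqrt3=3+2\sqrt3\,\mu,$$
we have $q_\infty>\sqrt3$. The product in (6) tends to $q_\infty(\mu-1)/(\mu+q_\infty)$. This expression increases strictly with $q_\infty$ and equals $1$ at $\sqrt3$. We can therefore fix $N$ so that (6) holds.

*Step 3: two inputs.* Let $B_0$ map the canonical basis to $(\phi_2,\phi_5)$, and take $\psi=\frac{\sqrt3}2\phi_2+\frac12\phi_5$. Then
$$\mu=\tfrac{11}4,\qquad u_2=\big(\tfrac{\sqrt3}2,\tfrac12\big),\qquad g=\big(\tfrac{\sqrt3}2,\tfrac1{16}\big).$$
We have $\langle h,u_2\rangle=147/352$, and the component of $h$ orthogonal to $u_2$ has length $7\sqrt3/32$. Thus
$$q_0^2\|\Phi_0^{-1}h\|^2=q_0^2\left[\Big(\frac{147}{128(q_0+11/4)}\Big)^2+\frac{147}{1024}\right].$$
The right side increases with $q_0$. At $q_0=2.26$ it exceeds $5.107\,(0.0525+0.1435)>1$. Since $q_0^2+\frac{11}2q_0=\kappa\geq17.6$ forces $q_0>2.26$, condition (6) holds.

*Step 4: realization by POD.* Fix $\delta$ with $\mathcal D(V,\varepsilon)<0$. Given $m\geq2$, add to $V$ any $m-2$ eigenfunctions orthogonal to $V$ and to the range of $B$. The Riccati equation decouples and $K$ vanishes on the added vectors, so $\mathcal D$ is unchanged.

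By Lemmas 1, 2 and 4, the $m$-regular data with $\mathcal D(V_m(y_0),\varepsilon)<0$ form a nonempty open set. For each of them, $\mathcal D(\overline D_{n,m},\varepsilon)<0$ for large $n$, and Lemma 4 gives a positive eigenvalue. ∎

### 3.4 Proof of Theorem 3

Order the eigenvalues decreasingly. For a finite-dimensional space $V\subset H$, set
$$M_V=-\Pi_VA^{-1}\chi_\omega|_V,\qquad\mathcal D_\infty(V)=(-1)^\ell\det M_V.$$
Let $\mathcal O_m$ be the set of $m$-regular data with $\mathcal D_\infty(V_m(y_0))<0$. It is open by Lemma 1.

*Step 1: large weights.* Let $y_0\in\mathcal O_m$ and $V=\overline D_{n,m}$, with $n$ large. For $\varepsilon>0$, the matrix $P$ is positive definite and
$$\mathcal D(V,\varepsilon)=(-1)^\ell\det P\,\det(P^{-1}+M_V).$$
Testing (1) on an eigenvector shows that the smallest eigenvalue $p$ of $P$ satisfies $\varepsilon\leq2p\|A_V\|+p^2$. By Lemma 1, $\|A_V\|$ is bounded and $M_V$ converges. Hence $P^{-1}\to0$ as $\varepsilon\to\infty$, uniformly for large $n$. It follows that $\mathcal D(V,\varepsilon)<0$ for all $\varepsilon\geq\varepsilon_1$ and $n\geq n_1$, for some $\varepsilon_1,n_1$. Lemma 4 applies.

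*Step 2: a space with $\mathcal D_\infty<0$.* The eigenfunctions are linearly independent on $\omega$. Indeed, if a finite sum $\sum a_j\phi_j$ vanishes there, repeated application of $\triangle+a$ shows that each $a_j\phi_j$ vanishes there. Unique continuation then gives $a_j=0$.

Since $L^2(\Omega\setminus\omega)$ is infinite-dimensional, there exists $h\neq0$ that vanishes on $\omega$ and is orthogonal to $\phi_1,\dots,\phi_{m-1}$. Put $f_s=(s-A)^{-1}h$. For some $s>\lambda_1$, the functions $\phi_1,\dots,\phi_{m-1},f_s$ are independent on $\omega$. Otherwise, the meromorphic function $s\mapsto f_s|_\omega$ would take values in the span of the first $m-1$ restricted eigenfunctions. Its residue at some $\lambda_j$ with $\langle h,\phi_j\rangle\neq0$ would contradict the preceding paragraph.

Fix such an $s$ and let $\psi=Af_s/\|Af_s\|$. This vector is orthogonal to $\phi_1,\dots,\phi_{m-1}$. Since $Af_s=sf_s-h$,
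$$A^{-1}\psi=s^{-1}\psi\qquad\text{on }\omega.$$
Let $V$ have the orthonormal basis $(v_i)=(\phi_1,\dots,\phi_{m-1},\psi)$. The entries of $M_V$ are $-\int_\omega(A^{-1}v_i)v_k$. Therefore
$$\mathcal D_\infty(V)=-\frac{\det\big(\int_\omega v_iv_k\big)}{s\prod_{j<m}|\lambda_j|}<0.$$
The function $\mathcal D_\infty$ is continuous with respect to $\psi$ in $H$. It remains negative if $\psi$ is replaced by a sufficiently long normalized partial sum of its eigenfunction expansion.

*Step 3: density.* Apply Lemma 2 with this truncated vector and $J=\{1,\dots,m-1\}$. It shows that the closure of $\mathcal O_m$ contains $\operatorname{Span}(\phi_1,\dots,\phi_{m-1})$. In particular $\mathcal O_m$ is nonempty, and $\bigcup_{m\geq m_0}\mathcal O_m$ is open and dense in $D(A)$ for every $m_0>\ell$. Baire's theorem completes the proof. ∎

## 4 Conclusion and perspectives

The smallness assumption of [13] can be replaced by the explicit condition (2). It cannot be dropped, even for the internally controlled heat equation, and its constant is optimal over the class of single-input systems. Several questions remain.

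- We have not determined the best constant for several inputs. It lies in $[16,17.6]$ whenever $\dim U\geq2$, since inactive inputs can be added to the example of Theorem 2. We do not know whether it depends on $\dim U$ in that range.
- A particular system may tolerate much larger weights than those in (2). In Theorem 3, it would be useful to estimate $\varepsilon_1$ in terms of $\omega$ and $m$.
- Condition (2) has no meaning for boundary controls, for which $\beta$ is infinite. We do not know whether they admit a positive range of weights independent of the snapshots and of the rank.

## A Appendix: a sharp estimate in Riccati theory

We keep the notation of Section 1.4 and the constant $c$ of Theorem 1.

**Proposition 1.** *Assume (H1)–(H4), and let $V=E_\ell\oplus G$, where $G\subset F_\ell\cap D(A)$ is finite-dimensional. If $\varepsilon\beta^2<c\gamma^2$, then*
$$\sup_{\operatorname{Re}s\geq0}\|\Lambda(s)\|\leq\frac\beta\gamma\sqrt{\frac\varepsilon c}.$$

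### A.1 The gain and the Galerkin error

Let $(\psi_j)$ be an orthonormal basis of $G$ with $L_G\psi_j=\mu_j\psi_j$, so that $\mu_j\geq\gamma$. For $f\in F_\ell$, write $f_j=\langle f,\psi_j\rangle$ and $f_\perp=f-\Pi_Gf$.

Applying (1) to $\psi_j$ gives $P\psi_j=\varepsilon(\mu_j-A_c^*)^{-1}\psi_j$. By (3),
$$\langle X(s)v,\psi_j\rangle=\frac{\langle BS(s)v,\psi_j\rangle}{s+\mu_j}.$$
Combining these identities, we obtain
$$\langle v,K\psi_j\rangle=\frac\varepsilon{2\mu_j}\langle BS(\mu_j)v,\psi_j\rangle.\tag{7}$$

If $\varepsilon=0$, then $K|_G=0$, and if $\beta=0$, then $\mathcal EB=0$. In both cases $\Lambda=0$. Otherwise, put $\tau=\beta\sqrt{\varepsilon/c}$ and replace $(A,B,P,\varepsilon)$ by $(A/\tau,B/\beta,\beta^2P/\tau,c)$. This preserves (1) and replaces $\Lambda(s)$ by $\Lambda(\tau s)$. We may therefore assume
$$\beta=1,\qquad\varepsilon=c,\qquad\gamma>1.$$
Since $\Lambda$ is bounded and holomorphic on the closed right half-plane, it suffices to prove that
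$$\gamma\|\Lambda(i\xi)\|\leq1\qquad(\xi\in\mathbb R).\tag{8}$$

For a unit vector $v\in U$, (3) shows that $f(s)=QBS(s)v$ satisfies
$$\|f_\perp(i\xi)\|^2+\sum_j\Big(1+\frac c{\mu_j^2+\xi^2}\Big)|f_j(i\xi)|^2\leq1.\tag{9}$$

**Lemma 5.** *Let $f\in F_\ell$ and $e=\gamma\,\mathcal E(i\xi)f$. Then*
$$\|e_\perp\|^2+\sum_j\frac{\mu_j^2+\xi^2}{\mu_j(\mu_j-1)}|e_j|^2\leq\|f_\perp\|\|e_\perp\|+\sum_j|f_j||e_j|.\tag{10}$$

*Proof.* Let $x=(i\xi+L_G)^{-1}\Pi_Gf$. We have
$$(i\xi+L)e=\gamma\big(f-(i\xi+L)x\big).$$
The right side is orthogonal to $G$, so $\Pi_GLe=-i\xi\Pi_Ge$. With the scalar product linear in its first argument, this gives $\langle Lx,e\rangle=i\xi\langle x,e\rangle$. Pairing the equation with $e$, we find
$$\langle Le,e\rangle=\gamma\operatorname{Re}\langle f-2i\xi x,e\rangle.$$
Now $f_j-2i\xi x_j=f_j(\mu_j-i\xi)/(\mu_j+i\xi)$ has modulus $|f_j|$. Hence $\gamma^{-1}\langle Le,e\rangle$ is at most the right side of (10).

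For the lower bound, let $w\in G$ have coordinates $w_j=(\gamma+i\xi)e_j/(\mu_j-1)$. Expand $\langle(L-\gamma)(e+w),e+w\rangle\geq0$ and use $\mu_j-\gamma\leq\mu_j-1$. This gives
$$\langle Le,e\rangle\geq\gamma\|e\|^2+\sum_j\frac{\gamma^2+\xi^2}{\mu_j-1}|e_j|^2.$$
Finally, for $\mu\geq\gamma>1$,
$$\gamma+\frac{\gamma^2+\xi^2}{\mu-1}\geq\frac{\gamma\mu+\xi^2}{\mu-1}\geq\gamma\,\frac{\mu^2+\xi^2}{\mu(\mu-1)}.$$
So $\gamma^{-1}\langle Le,e\rangle$ is at least the left side of (10). ∎

### A.2 The single-input case

Here $c=9+6\sqrt3$ and $QBu=ub$ with $\|b\|=1$. Set $t=\sqrt3$.

*Step 1: spectral factorization.* There exist $p_j\geq0$ such that
$$\Phi(s)=1+\sum_j\frac{p_j}{s+\mu_j},\qquad p_j=g_jb_j^2,\qquad g_j=\frac c{2\mu_j\Phi(\mu_j)}.\tag{11}$$
This is a discrete form of Chandrasekhar's $H$-equation [4]. A solution is given by Brouwer's theorem on the box $\prod_j[0,cb_j^2/(2\mu_j)]$. Partial fractions yield
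$$\Phi(s)\Phi(-s)=1+\sum_j\frac{2\mu_jp_j\Phi(\mu_j)}{\mu_j^2-s^2}=1+\sum_j\frac{cb_j^2}{\mu_j^2-s^2}.$$
By (9), $|S\Phi|\leq1$ on the imaginary axis, and hence on the right half-plane. Formula (7) now gives $|K\psi_j|\leq g_j|b_j|$.

Let $e=\gamma\,\mathcal E(i\xi)b$. Since $|S(i\xi)|\leq1/|\Phi(i\xi)|$, estimate (8) will follow from
$$\sum_jg_j|b_j||e_j|\leq\operatorname{Re}\Phi(i\xi)=1+\sum_j\frac{g_jb_j^2\mu_j}{\mu_j^2+\xi^2}.\tag{12}$$

*Step 2: removing the frequency.* Add to the left side of (12) the nonnegative difference between the two sides of (10), with $f=b$, multiplied by $t$. Maximizing in $\|e_\perp\|$ and in each $|e_j|$ gives
$$\sum_jg_j|b_j||e_j|\leq\frac t4\|b_\perp\|^2+\sum_j\frac{\mu_j(\mu_j-1)}{\mu_j^2+\xi^2}\,\frac{(g_j+t)^2}{4t}\,b_j^2.$$
Define
$$a_j=b_j^2\left[\Big(1-\frac1{\mu_j}\Big)\frac{(g_j+t)^2}{4t}-\frac{g_j}{\mu_j}\right],\qquad J=\{j:a_j>0\}.$$
The $j$-th term of the last sum exceeds the $j$-th term on the right of (12) by $a_j\mu_j^2/(\mu_j^2+\xi^2)$. It is therefore enough to prove
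$$\mathcal F:=\frac t4\|b_\perp\|^2+\sum_{j\in J}a_j\leq1.$$
This is clear if $J$ is empty. Otherwise, using $\|b\|=1$ and (11),
$$\mathcal F\leq\frac t4+\sum_{j\in J}p_j\left[\frac12-\frac3{2\mu_j}+\frac{c(\mu_j-1)}{8t\mu_j^2\Phi(\mu_j)}-\frac{t\,\Phi(\mu_j)}{2c}\right].\tag{13}$$

*Step 3: reduction to one mode.* Let $q=\sum_Jp_j>0$ and $\bar\mu=q^{-1}\sum_Jp_j\mu_j$. Symmetrizing a double sum, we get
$$c\geq c\sum_Jb_j^2=\sum_J2\mu_jp_j\Phi(\mu_j)\geq2q\bar\mu+q^2.$$
Thus $\nu:=(c-q^2)/(2q)\geq\bar\mu$. By Jensen's inequality,
$$\Phi(\mu)\geq\varphi(\mu):=1+\frac q{\mu+\nu}\qquad(\mu>0).$$
The bracket in (13) can only increase when $\Phi$ is replaced by $\varphi$. It then becomes $h(\mu_j)$, where
$$h(\mu)=\frac12-\Big(\frac32-\frac c{8t}\Big)\frac1\mu-\frac c{8t}\,\frac{(1+q)\mu+\nu}{\mu^2(\mu+\nu+q)}-\frac t{2c}\varphi(\mu).$$
Since $c<12t$, each subtracted term is convex and decreasing on $(0,\infty)$. So $h$ is concave and increasing, and $\sum_Jp_jh(\mu_j)\leq qh(\nu)$. Using $\varphi(\nu)=c/(2q\nu)$, we conclude that
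$$\mathcal F\leq\frac t4+qh(\nu)=\Big(1-\frac1\nu\Big)\frac{(q+t)^2}{4t}-\frac q\nu.$$

*Step 4: the constant.* Since $2q\nu=c-q^2$, the last inequality gives
$$8tq\nu\,(1-\mathcal F)\geq4t(c+q^2)-(c-q^2-2q)(q+t)^2.$$
For $t=\sqrt3$ and $c=9+6\sqrt3$, the right side equals
$$(q-\sqrt3)^2\big(q^2+(2+4\sqrt3)q+15+6\sqrt3\big)\geq0.$$
Hence $\mathcal F\leq1$, and (8) follows. The double root $q=\sqrt3$ corresponds to $\nu=3+\sqrt3$, which is the example of Section 3.3. ∎

### A.3 The general case

Here $c=16$. Set $r_j=\sqrt{\mu_j^2+16}$, and fix unit vectors $u,v\in U$.

Let $f=QBS(i\xi)u$ and $e=\gamma\,\mathcal E(i\xi)f$. By Young's inequality and (9), the right side of (10) is at most
$$\frac14+\|e_\perp\|^2+\sum_j\frac{\mu_j^2+\xi^2}{r_j^2+\xi^2}|e_j|^2.$$
The coefficient $(\mu_j^2+\xi^2)\big(\frac1{\mu_j(\mu_j-1)}-\frac1{r_j^2+\xi^2}\big)$ is a product of two positive increasing functions of $\xi^2$. Bounding it below by its value at $0$, we obtain
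$$\sum_j\frac{\mu_j(\mu_j+16)}{(\mu_j-1)r_j^2}|e_j|^2\leq\frac14.\tag{14}$$

Next, consider the bounded holomorphic functions
$$\theta_j(s)=\frac{s+r_j}{s+\mu_j}\langle BS(s)v,\psi_j\rangle.$$
By (9), $\sum_j|\theta_j|^2\leq1$ on the imaginary axis. Every $F$ in the Hardy space $H^2$ of the right half-plane satisfies $2\mu|F(\mu)|^2\leq\frac1{2\pi}\int_{\mathbb R}|F(i\zeta)|^2d\zeta$ for $\mu>0$. Applying this to $\theta_j(s)/(s+4)$ and summing gives
$$\sum_j\frac{16\mu_j}{(\mu_j+4)^2}|\theta_j(\mu_j)|^2\leq1.\tag{15}$$

By (7), $\langle v,K\psi_j\rangle=16\,\theta_j(\mu_j)/(\mu_j+r_j)$. The Cauchy–Schwarz inequality and (14) imply
$$\gamma^2|\langle\Lambda(i\xi)u,v\rangle|^2\leq\sum_j\frac{64(\mu_j-1)r_j^2}{\mu_j(\mu_j+16)(\mu_j+r_j)^2}|\theta_j(\mu_j)|^2.$$
In view of (15), it remains to check that, for $\mu\geq1$ and $r=\sqrt{\mu^2+16}$,
$$4(\mu-1)(\mu+4)^2\leq\mu^2(\mu+16)(1+\mu/r)^2.\tag{16}$$

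If $\mu\leq2$, then $r\leq9/2$. Inequality (16) follows from $4(\mu-1)\leq\mu^2$ and from $(\mu+4)^2\leq(\mu+16)(1+2\mu/9)^2$, which holds coefficient by coefficient.

If $\mu=2+x$ with $x\geq0$, then $r\leq\mu+5/2$, so $1+\mu/r\geq(4\mu+5)/(2\mu+5)$. Moreover,
$$\mu^2(\mu+16)(4\mu+5)^2-4(\mu-1)(\mu+4)^2(2\mu+5)^2=504-404x+1074x^2+709x^3+104x^4.$$
This is positive because $404^2<4\cdot504\cdot1074$. Thus (16) holds, and Proposition 1 is proved. ∎
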